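# All Possible Projections of the SDP, DNN and CPP Relaxations of Exactly-One Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito, Kim, Kojima, Takeda and Toh showed that four relaxations of a system of exactly-one constraints are nested: the semidefinite relaxations with the 0-1 and with the complementarity condition, the doubly nonnegative relaxation, and the completely positive relaxation. They also showed that the first two coincide when every constraint has two variables. We extend this equality to three variables, show that it can fail for four, and prove a converse to the inclusions. Four subsets of $[0,1]^d$ are the projections onto $d$ coordinates of the four feasible regions of one system if and only if they are nested, the first three are rational linear images of bounded rational spectrahedra, and the last is a 0-1 polytope. Constraints with at most four variables always suffice, and three suffice exactly when the first two sets are equal. With rational linear maps in place of coordinate projections, an analogous characterization covers all orders of the Lasserre hierarchy at the same time. As applications, we determine all possible sequences of bounds for feasible problems with rational objectives, and we transfer the construction to assignment problems with a general quadratic objective.

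**Key words.** Exactly-one constraints, semidefinite relaxations, doubly nonnegative relaxations, completely positive relaxations, Lasserre hierarchy, universality.

**AMS Classification.** 90C20, 90C22, 90C27.

## 1 Introduction

We study conic relaxations of the quadratic optimization problem

$$\zeta^*=\min\{f_0(\boldsymbol x): \text{(G)}\}, \tag{1}$$

where $f_0$ is quadratic, $J_1,\dots,J_m$ are nonempty sets that cover $\{1,\dots,n\}$, and the combinatorial condition is

**(G)** $\boldsymbol x\in\{0,1\}^n$ and $\sum_{j\in J_p}x_j=1$ $(1\le p\le m)$.

The sets may overlap. Binary quadratic problems, stable set problems and the quadratic assignment problem (QAP) all have this form.

Integrality in (G) can be expressed by the 0-1 equations $x_j^2=x_j$, or by the complementarity equations $x_ix_j=0$ within each $J_p$. These choices give two semidefinite programming (SDP) relaxations, with feasible regions $F_{\rm Z}$ and $F_{\rm C}$. Ito, Kim, Kojima, Takeda and Toh [9, Theorem 3.1] proved that the two choices give the same doubly nonnegative (DNN) region $F_{\rm D}$ and the same completely positive (CPP) region $F_\infty$, and that

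$$F_{\rm Z}\supset F_{\rm C}\supset F_{\rm D}\supset F_\infty,\qquad F_{\rm Z}=F_{\rm C}\ \text{ if all } |J_p|=2. \tag{2}$$

The last region is exact by Burer's theorem [3]. Other formulations are compared by Bomze, Cheng, Dickinson and Lisser [2] and by Dür and Sotirov [5], and Hu [8] studies the singularity degree of such relaxations. Between $F_{\rm D}$ and $F_\infty$ lie the regions $F_2\supset F_3\supset\cdots$ of the Lasserre hierarchy [10, 11].

The inclusions (2) order the relaxations, but they do not say how far the relaxations can differ, or whether one of them restricts the shape of another. The purpose of this paper is to settle these questions for the projections of the regions. We prove the following.

**(a)** The equality $F_{\rm Z}=F_{\rm C}$ holds whenever all $|J_p|\le3$. With sets of size four, $F_{\rm C}$ can be empty while $F_{\rm Z}$ is not (Theorem 3.1).

**(b)** Call a rational linear image of a bounded rational spectrahedron a *rational shadow*. The projections of the four regions onto $d$ coordinates of $\boldsymbol x$ form exactly the chains $[0,1]^d\supset S_{\rm Z}\supset S_{\rm C}\supset S_{\rm D}\supset S_\infty$ of three rational shadows and a 0-1 polytope. Every such chain occurs with all $|J_p|\le4$, and it occurs with all $|J_p|\le3$ if and only if $S_{\rm Z}=S_{\rm C}$ (Theorem 5.1).

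**(c)** The images of $F_{\rm Z},F_{\rm C},F_{\rm D},F_2,F_3,\dots$ under a rational linear map of $\boldsymbol x$ form exactly the decreasing sequences of rational shadows that are eventually equal to a fixed rational polytope. The same bounds on $|J_p|$ apply (Theorem 5.2).

Assertion (a) is elementary. The main results are (b) and (c).

The closest earlier results that we know are universality theorems for linear programs. De Loera and Onn [4] represent every rational polytope by a three-way transportation polytope, and Průša and Werner [14] represent every rational polytope by a local marginal polytope. Each of these prescribes a single polyhedral relaxation. Here a whole chain of nonpolyhedral relaxations of one instance is prescribed.

The proof borrows several ideas. Raghavendra and Weitz [15] imitate real variables by sums of binary variables, using products of Grigoriev's knapsack functionals [6], and we do the same. Potechin [13] obtains Lasserre lower bounds, including bounds for perfect matchings, by interpolating moments from integer to noninteger parameters. We use such an interpolation in the partition algebra [7], in order to impose quadratic equations through (G) alone. The pieces are joined by a disjunction in the manner of Balas [1].

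Section 2 defines the relaxations, and Section 3 proves (a). Section 4 represents real quadratic equations by Condition (G). Section 5 proves (b) and (c), and Section 6 applies them to optimal values and to the QAP.

## 2 Preliminaries

### 2.1 Notation and symbols

We write $\mathbb S^k_+$ for the cone of $k\times k$ positive semidefinite matrices, $\boldsymbol A\bullet\boldsymbol B$ for the trace inner product, and $(y)_j=y(y-1)\cdots(y-j+1)$, with $(y)_0=1$. Polytopes and rational shadows may be empty.

A *system* $\mathcal J$ is a finite family of nonempty finite sets of variables. Its variables are the members of these sets, and its *width* is the largest size of a set. A *solution* is a point satisfying (G). Two distinct variables *conflict* if they belong to a common set. For $J\in\mathcal J$, let $g_J=\sum_{x\in J}x-1$.

### 2.2 The relaxations as sets of linear functionals

A *functional of order $t$* is a linear map $\mathcal L$ from the polynomials of degree at most $2t$ to $\mathbb R$ such that $\mathcal L(1)=1$ and $\mathcal L(f^2)\ge0$ whenever $\deg f\le t$. By the Cauchy–Schwarz inequality,

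$$\mathcal L(f^2)=0\ \Longrightarrow\ \mathcal L(fh)=0\qquad(\deg f,\ \deg h\le t). \tag{3}$$

Composing $\mathcal L$ with a substitution of affine polynomials for variables gives another functional of order $t$. We consider three conditions.

**(E)** $\mathcal L(g_Jf)=0$ for all $J\in\mathcal J$ and $\deg f\le2t-1$.

**(Z)** $\mathcal L((x^2-x)f)=0$ for all variables $x$ and $\deg f\le2t-2$.

**(C)** $\mathcal L(xx'f)=0$ for all conflicting $x,x'$ and $\deg f\le2t-2$.

The *levels* ${\rm Z}\prec{\rm C}\prec{\rm D}\prec2\prec3\prec\cdots$ are defined as follows.

| Level | Order | Conditions |
|---|---|---|
| Z | 1 | (E), (Z) |
| C | 1 | (E), (C) |
| D | 1 | (E), (C), and $\mathcal L\ge0$ on monomials |
| $t\ge2$ | $t$ | (E), (Z) |

Let $F_\tau=F_\tau(\mathcal J)$ be the convex set of matrices

$$\mathcal L\begin{pmatrix}1&\boldsymbol x^T\\ \boldsymbol x&\boldsymbol x\boldsymbol x^T\end{pmatrix},\qquad \mathcal L\text{ of level }\tau,$$

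and let $F_\infty$ consist of the completely positive matrices in $F_{\rm C}$. At order 1, (E) is Condition (E2) of [9]. The other two liftings of the linear equations in [9] give the same regions, by [9, Lemma 3.1]. Thus $F_{\rm Z},F_{\rm C},F_{\rm D},F_\infty$ are the regions in (2).

For a linear map $\Lambda:\mathbb R^n\to\mathbb R^d$, we denote by $\Lambda F_\tau$ the image under $\Lambda$ of the $\boldsymbol x$-parts of the matrices in $F_\tau$. A *coordinate projection* is a map $\Lambda$ that selects $d$ distinct variables.

### 2.3 Rational shadows

A rational shadow is the image, under a rational linear map, of a bounded set defined by linear equations and linear matrix inequalities with rational coefficients. It can be written as

$$S=\{(\boldsymbol B_\nu\bullet\boldsymbol X)_{\nu=1}^d:\boldsymbol X\in\mathcal X\},\qquad 
\mathcal X=\{\boldsymbol X\in\mathbb S^r_+:\boldsymbol A_j\bullet\boldsymbol X=b_j\ (1\le j\le\ell)\}, \tag{4}$$

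with rational data and bounded $\mathcal X$. To see this, let $\boldsymbol X$ be block diagonal. Its blocks are the given matrix inequalities, the constant 1, and the slack of a rational lower bound on each unknown.

**Lemma 2.1.** *If $\alpha$ is a real algebraic number and $\beta\ge\alpha$ is rational, then $\{\alpha\}$ and $[\alpha,\beta]$ are rational shadows.*

*Proof.* Let $p$ be the minimal polynomial of $\alpha$. Choose $g\in\mathbb Q[z]$ positive at $\alpha$ and negative at the other real roots of $p$. Consider linear forms $\varphi$ on $\mathbb R[z]/(p)$ with $\varphi(1)=1$, and with $\varphi(f^2)\ge0$ and $\varphi(gf^2)\ge0$ for all $f$. In the monomial basis these conditions are rational linear matrix inequalities.

The algebra $\mathbb R[z]/(p)$ is a product of copies of $\mathbb R$ and $\mathbb C$. Every element of a complex factor is a square, so $\varphi$ vanishes on that factor. By the sign of $g$, it also vanishes on each real factor other than that of $\alpha$. Hence the only such $\varphi$ is evaluation at $\alpha$, and $\varphi(z)=\alpha$. For the interval, add an unknown $s$ with $\varphi(z)\le s\le\beta$. □

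## 3 Equivalences and differences of the lifted constraints

### 3.1 The 0-1 and complementarity conditions

Assertion (ii) of the next lemma gives the new case of equality. The other assertions in this subsection follow from standard arguments [3, 9, 10, 11], which we include for completeness.

**Lemma 3.1.** *Let $\mathcal L$ have order $t$ and satisfy (E).*

*(i) (C) implies (Z).*

*(ii) (Z) implies the equations of (C) for each pair contained in a set of size at most three.*

*(iii) If $t\ge2$, then (Z) implies (C) and $\mathcal L(xx')\ge0$ for all variables $x,x'$.*

*Proof.* For $x\in J$,

$$x^2-x=x\,g_J-\sum_{x'\in J\setminus\{x\}}xx'. \tag{5}$$

This proves (i). For $J=\{x_1,x_2,x_3\}$,

$$2x_1x_2=(x_3^2-x_3)-(x_1^2-x_1)-(x_2^2-x_2)+(x_1+x_2-x_3)g_J.$$

Setting $x_3=0$ gives the corresponding identity for $J=\{x_1,x_2\}$. This proves (ii).

For (iii), let $\deg f\le t-2$. By (Z), $\mathcal L(xx'f^2)=\mathcal L((xx'f)^2)\ge0$. Multiplying (5) by $f^2$ shows that these numbers vanish for conflicting $x,x'$. By (3), $\mathcal L(xx'fh)=0$ whenever $\deg h\le t$. Every monomial of degree at most $2t-2$ is such a product $fh$. □

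In particular, (Z) holds at every level, and (C) holds at every level $\tau\succeq{\rm C}$.

**Lemma 3.2.**

*(i) At every level, $0\le\mathcal L(x)\le1$ for each variable $x$, and $\Lambda F_\tau$ is a rational shadow for each rational $\Lambda$.*

*(ii) $F_\infty$ is the convex hull of the lifted solutions, and $F_t=F_\infty$ for $t\ge\max\{n,2\}$.*

*Proof.* (i) Let $\mu$ be a monomial whose degree is at most the order. By (Z), $\mathcal L(\mu)=\mathcal L(\mu^2)\ge\mathcal L(\mu)^2$. Hence the positive semidefinite moment matrix $(\mathcal L(\mu\mu'))$ has its diagonal in $[0,1]$, and is bounded. All the defining conditions are rational.

(ii) Write a matrix in $F_\infty$ as a sum of matrices $(\xi_0,\boldsymbol\xi)(\xi_0,\boldsymbol\xi)^T$ with nonnegative vectors. By (E) and (C), each vector satisfies $\sum_{j\in J}\xi_j=\xi_0$ and has at most one nonzero coordinate in each $J$. So either it is zero or $\boldsymbol\xi/\xi_0$ is a solution. Conversely, every lifted solution belongs to all the regions.

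Now let $\mathcal L$ have level $t\ge\max\{n,2\}$, and let $\delta_\xi$ be the multilinear indicator of $\boldsymbol\xi\in\{0,1\}^n$. By (Z), $\mathcal L(f)=\sum_\xi f(\boldsymbol\xi)\mathcal L(\delta_\xi)$ and $\mathcal L(\delta_\xi)=\mathcal L(\delta_\xi^2)\ge0$. Since $0=\mathcal L(g_J\delta_\xi)=g_J(\boldsymbol\xi)\mathcal L(\delta_\xi)$, only solutions have positive weight. □

### 3.2 Three separating systems

We say that a system *stops at level $\sigma$* if $F_\tau\ne\emptyset$ exactly for $\tau\preceq\sigma$. Define three systems.

- $\mathcal K_{\rm Z}$ has the sets $\{x_1,x_2,x_3,x_4\}$, $\{x_1,x_2,x_5,x_6\}$ and $\{x_3,x_4,x_5,x_6\}$.
- $\mathcal K_{\rm D}$ is the perfect matching system of the complete graph on $\{1,\dots,5\}$ (see [13]). It has a variable $x_e$ for each edge, and one set for each vertex, formed by the incident edges.
- $\mathcal K_{\rm C}$ is $\mathcal K_{\rm D}$ together with the set $\{x_{12},x_{13},x_{23},s\}$, where $s$ is new.

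**Lemma 3.3.** *For $\sigma\in\{{\rm Z},{\rm C},{\rm D}\}$, the system $\mathcal K_\sigma$ stops at level $\sigma$. Every level C functional of $\mathcal K_{\rm D}$ has $\mathcal L(x_e)=1/4$ for all $e$.*

*Proof.* Suppose that $x+x'-\frac12$ is a linear combination of the $g_J$. Multiply it by $x$, by $x'$ and by 1. At level Z this gives $\mathcal L(xx')=-\mathcal L(x)/2=-\mathcal L(x')/2$ and $\mathcal L(x)+\mathcal L(x')=1/2$. Therefore

$$\mathcal L(xx')=-1/8. \tag{6}$$

In $\mathcal K_{\rm Z}$, (6) applies to the conflicting pair $x_1,x_2$, so $F_{\rm C}=\emptyset$. A level Z functional is the average of the evaluations at the two points

$$x_1=x_3=x_5=(1\pm\sqrt3)/4,\qquad x_2=x_4=x_6=(1\mp\sqrt3)/4.$$

In $\mathcal K_{\rm D}$, put $\mathcal L(x_e)=\mathcal L(x_e^2)=1/4$. For $e\ne f$, put $\mathcal L(x_ex_f)=1/8$ if the edges are disjoint and $0$ otherwise. Conditions (E) and (C) hold. The covariance matrix is $\frac14\boldsymbol I+\frac18\boldsymbol P-\frac1{16}\boldsymbol E$, where $\boldsymbol P$ is the adjacency matrix of the Petersen graph and $\boldsymbol E$ is the matrix of ones. The eigenvalues of $\boldsymbol P$ are $3$ (on the vector of ones), $1$ and $-2$. Those of the covariance matrix are therefore $0$, $3/8$ and $0$. Hence $\mathcal L$ has level D.

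Take any level C functional of $\mathcal K_{\rm D}$ and an edge $e$. The three edges $f$ disjoint from $e$ form a triangle. By (E), any two of the three numbers $\mathcal L(x_ex_f)$ sum to $\mathcal L(x_e)$. Hence $\mathcal L(x_ex_f)=\mathcal L(x_e)/2=\mathcal L(x_f)/2$. The Petersen graph is connected, so $\mathcal L(x_e)=1/4$ and $\mathcal L(x_ex_f)=1/8$.

Suppose that this functional extends to level 2. Multiply the equation of the vertex outside $e\cup f$ by $x_ex_f$. Every edge at that vertex meets $e$ or $f$, so (C) gives $\mathcal L(x_ex_f)=0$. This contradiction shows that $F_2=\emptyset$.

For $\mathcal K_{\rm C}$, the substitution $s=1-x_{12}-x_{13}-x_{23}$ extends the above functional to one of level C, since the three edges already conflict. Let $g_1,\dots,g_5$ belong to the vertices and $g_6$ to the new set. Then

$$g_6-\tfrac12(g_1+g_2+g_3-g_4-g_5)=s+x_{45}-\tfrac12,$$

and (6) shows that $F_{\rm D}=\emptyset$. □

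Lemmas 3.1–3.3 give the following theorem.

**Theorem 3.1.** *Every system satisfies*

$$F_{\rm Z}\supset F_{\rm C}\supset F_{\rm D}\supset F_2\supset F_3\supset\cdots\supset F_\infty.$$

*If its width is at most three, then $F_{\rm Z}=F_{\rm C}$. There is a system of width four with $F_{\rm Z}\ne\emptyset=F_{\rm C}$.*

**Remark 3.1.** The model in [9] also allows further quadratic equations, and variables outside all the sets. The equality for width at most three remains valid there, since Lemma 3.1 uses only the equations of one set at a time.

## 4 Representing real quadratic equations by Condition (G)

Throughout this section, $t\ge2$ is fixed.

### 4.1 Knapsack functionals

**Lemma 4.1** (Grigoriev [6]; see also [12, Appendix C]). *Let $l\le N/2$ be a positive integer, and let $\theta$ be real with $l-1<\theta<N-l+1$. Consider the linear form on functions $\{0,1\}^N\to\mathbb R$ that sends each multilinear monomial of degree $j$ to $(\theta)_j/(N)_j$. It is nonnegative on squares of polynomials of degree at most $l$.*

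Take $N\ge40t$, and $k$ groups of binary variables $u_{cs}$ $(1\le c\le k,\ 1\le s\le N)$ with sums $U_c=\sum_su_{cs}$. Let $\mathcal R_\delta$ be the space of functions of degree at most $\delta$ on $\{0,1\}^{kN}$. Fix $\boldsymbol\theta\in[20t,N-20t]^k$. Let $\mathcal E$ be the linear form that sends a multilinear monomial with $j_c$ variables from group $c$ to $\prod_c(\theta_c)_{j_c}/(N)_{j_c}$. This is the product construction of [15].

**Lemma 4.2.**

*(i) $\mathcal E(f^2)\ge0$ for $f\in\mathcal R_{20t}$.*

*(ii) $\mathcal E(P(\boldsymbol U)f)=P(\boldsymbol\theta)\mathcal E(f)$ if $P$ is a polynomial, $f\in\mathcal R_\delta$ and $\deg P+\delta\le N$.*

*Proof.* The moment matrix in (i) is a principal submatrix of a Kronecker product of matrices that are positive semidefinite by Lemma 4.1. For (ii), let $f$ be a multilinear monomial with $j<N$ variables from group $c$. Then

$$\mathcal E(U_cf)=\Big(j+(N-j)\frac{\theta_c-j}{N-j}\Big)\mathcal E(f)=\theta_c\,\mathcal E(f).$$

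The assertion follows by linearity and induction on $\deg P$. □

### 4.2 A positive element of a partition algebra

The *pattern* of a tuple is the partition of its positions according to equality of the entries. Let $\alpha,\alpha'$ be tuples of lengths between $0$ and $t$. The *type* of $(\alpha,\alpha')$ consists of the two lengths and the pattern of the concatenation $\alpha\alpha'$. For a type $\pi$, let $|\pi|\le2t$ be its number of blocks, and let $\pi^*$ be the type of the reversed pair.

For a finite set $\Omega$, let $R_\pi$ be the 0-1 matrix, indexed by the tuples over $\Omega$ of length at most $t$, that marks the pairs of type $\pi$. Then $R_\pi^T=R_{\pi^*}$ and

$$R_\pi R_\sigma=\sum_\rho c^\rho_{\pi\sigma}(|\Omega|)\,R_\rho, \tag{7}$$

where the $c^\rho_{\pi\sigma}$ are polynomials of degree at most $t$ that do not depend on $\Omega$. Indeed, fix $(\alpha,\alpha')$ of type $\rho$, and sort the intermediate tuples $\gamma$ by the pattern of $\alpha\gamma\alpha'$. An admissible pattern in which $j$ blocks lie wholly within $\gamma$ contributes $(|\Omega|-|\rho|)_j$ tuples. Identity (7) holds for every finite $\Omega$, with $R_\rho=0$ when $|\rho|>|\Omega|$.

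For a real number $y\ge2t$, let $\mathcal A$ be the real vector space with one basis element $r_\pi$ for each type. Define

$$r_\pi r_\sigma=\sum_\rho c^\rho_{\pi\sigma}(y)\,r_\rho,\qquad r_\pi^*=r_{\pi^*},\qquad\langle r_\pi,r_\sigma\rangle=\delta_{\pi\sigma}\,(y)_{|\pi|}.$$

The inner product is positive definite because $y\ge2t$.

We claim that $\mathcal A$ is an associative algebra, that the sum of the $r_\pi$ over the types of pairs $(\alpha,\alpha)$ is its unit, and that

$$(ab)^*=b^*a^*,\qquad\langle ab,c\rangle=\langle b,a^*c\rangle=\langle a,cb^*\rangle. \tag{8}$$

If $y$ is an integer and $|\Omega|=y$, the matrices $R_\pi$ are nonzero and have disjoint supports. So $r_\pi\mapsto R_\pi$ identifies $\mathcal A$ with a matrix algebra carrying the trace inner product, and the claims hold. On basis elements each claim is a polynomial identity in $y$. Hence the claims hold for real $y$ as well.

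**Lemma 4.3.** *The element $K=\sum_\pi(r_\pi\otimes r_\pi)/(y)_{|\pi|}$ equals $G^*G$ for some $G\in\mathcal A\otimes\mathcal A$.*

*Proof.* We have $K^*=K$ and $K=\sum_bb\otimes b$, where $b$ runs over the normalized basis. For $a\in\mathcal A$, (8) gives

$$K(a\otimes1)=\sum_{b,b'}\langle ba,b'\rangle\,b'\otimes b=\sum_{b,b'}\langle b,b'a^*\rangle\,b'\otimes b=K(1\otimes a^*).$$

It follows that

$$K^2=\sum_bK(b\otimes1)(1\otimes b)=K\sum_b(1\otimes b^*b).$$

Left multiplication by $K$ is self-adjoint for the product inner product. If $K\xi=\lambda\xi$ with $\xi\ne0$, then

$$\lambda^2\|\xi\|^2=\langle\xi,K^2\xi\rangle=\lambda\sum_b\|(1\otimes b)\xi\|^2.$$

Hence $\lambda\ge0$. Choose a real polynomial $\phi$ with $\phi(\lambda)=\sqrt\lambda$ at every eigenvalue, and put $G=\phi(K)$. Then $G^*=G$, and left multiplication by $G^2-K$ is zero. Applying it to the unit gives $G^2=K$. □

### 4.3 A matching between two sets of noninteger size

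Condition (G) can force two sums of binary variables to be equal, by matching the ones in the first sum with the ones in the second. We show that $\mathcal E$ extends to the matching variables even when the common value of the sums is not an integer.

Let $A$ and $B$ be disjoint finite sets, and let $w_a\in\mathcal R_4$ $(a\in A\cup B)$ take values in $\{0,1\}$. Assume that there are polynomials $P_A,P_B$ of degree at most four with

$$\sum_{a\in A}w_a=P_A(\boldsymbol U),\qquad\sum_{b\in B}w_b=P_B(\boldsymbol U),\qquad P_A(\boldsymbol\theta)=P_B(\boldsymbol\theta)=y\ge2t. \tag{9}$$

Introduce variables $v_{ab}$ $(a\in A,\ b\in B)$. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in these variables, with coefficients in $\mathcal R_{4j}$.

**Lemma 4.4.** *There is a linear form $\mathcal M$ on $\mathcal P_{2t}$ that agrees with $\mathcal E$ on $\mathcal R_{8t}$ and has the following properties.*

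*(i) It vanishes on $(v_{ab}^2-v_{ab})\mathcal P_{2t-2}$, on $(\sum_bv_{ab}-w_a)\mathcal P_{2t-1}$ and on $(\sum_av_{ab}-w_b)\mathcal P_{2t-1}$.*

*(ii) $\mathcal M(p^2)\ge0$ for $p\in\mathcal P_t$.*

*Proof.* Let $\alpha$ and $\beta$ be tuples over $A$ and $B$ of the same length, at most $2t$. Write $v_{\alpha\beta}=\prod_iv_{\alpha_i\beta_i}$ and $w_\alpha=\prod_iw_{\alpha_i}$. For $f\in\mathcal R_{8t}$, define

$$\mathcal M(fv_{\alpha\beta})=\begin{cases}\mathcal E(fw_\alpha w_\beta)/(y)_j&\text{if $\alpha,\beta$ have the same pattern, with $j$ blocks,}\\0&\text{otherwise.}\end{cases}$$

The value does not depend on the order of the factors of $v_{\alpha\beta}$. For integer $y$, this is the moment formula of a uniformly random bijection.

(i) Repeating a factor $v_{ab}$ does not change the value. This gives the first assertion. For the second, we compute $\sum_b\mathcal M(fv_{\alpha\beta}v_{ab})$ for $fv_{\alpha\beta}\in\mathcal P_{2t-1}$, and compare it with $\mathcal M(fw_av_{\alpha\beta})$. Both vanish if the patterns of $\alpha$ and $\beta$ differ. Suppose that they have a common pattern with $j$ blocks.

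If $a=\alpha_i$ for some $i$, only $b=\beta_i$ contributes. The two values then agree because $w_aw_\alpha=w_\alpha$.

If $a$ does not occur in $\alpha$, only the elements $b$ outside $\beta$ contribute. By Lemma 4.2(ii), their sum is

$$\frac{\mathcal E\big(fw_aw_\alpha w_\beta\,(P_B(\boldsymbol U)-j)\big)}{(y)_{j+1}}=\frac{\mathcal E(fw_aw_\alpha w_\beta)}{(y)_j},$$

as required. The total degree here is at most $24t\le N$. The third assertion is symmetric to the second.

(ii) Let $R^A_\pi$ be the matrix, indexed by the tuples over $A$ of length at most $t$, with entry $w_\alpha w_{\alpha'}$ at each pair of type $\pi$ and zero elsewhere. Define $R^B_\pi$ in the same way. Define a linear map $\Phi$ on $\mathcal A\otimes\mathcal A$ by

$$\Phi(r_\pi\otimes r_\sigma)=R^A_\pi\otimes R^B_\sigma.$$

Its values have entries in $\mathcal R_{16t}$, and $\Phi(\xi^*)=\Phi(\xi)^T$.

Write $p=\sum p_{\alpha\beta}v_{\alpha\beta}$ with $p_{\alpha\beta}\in\mathcal R_{4t}$. Let $\boldsymbol p$ be the vector of these coefficients, with zeros at the pairs of unequal lengths. The definition of $\mathcal M$ says that

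$$\mathcal M(p^2)=\mathcal E(\boldsymbol p^T\Phi(K)\boldsymbol p).$$

At each point of the cube, $R^A_\pi$ is the matrix $R_\pi$ of the set $\Omega=\{a\in A:w_a=1\}$, padded with zeros. By (7) and (9), the matrices $R^A_\pi$ therefore multiply with coefficients $c^\rho_{\pi\sigma}(P_A(\boldsymbol U))$. The same holds for $B$.

Consequently, for basis elements $\xi,\eta$ of $\mathcal A\otimes\mathcal A$, the function $\boldsymbol p^T\Phi(\xi)\Phi(\eta)\boldsymbol p$ is a sum of terms

$$c^\rho_{\pi\sigma}(P_A(\boldsymbol U))\;c^{\rho'}_{\pi'\sigma'}(P_B(\boldsymbol U))\;\boldsymbol p^T(R^A_\rho\otimes R^B_{\rho'})\boldsymbol p.$$

The first two factors together have degree at most $8t$ in $\boldsymbol U$, and the last lies in $\mathcal R_{24t}$. Since $32t\le N$, Lemma 4.2(ii) lets us replace both $P_A(\boldsymbol U)$ and $P_B(\boldsymbol U)$ by $y$ under $\mathcal E$. By bilinearity,

$$\mathcal E(\boldsymbol p^T\Phi(\xi)\Phi(\eta)\boldsymbol p)=\mathcal E(\boldsymbol p^T\Phi(\xi\eta)\boldsymbol p)\qquad(\xi,\eta\in\mathcal A\otimes\mathcal A).$$

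Take $\xi=G^*$ and $\eta=G$ from Lemma 4.3. Then $\mathcal M(p^2)=\mathcal E(\|\Phi(G)\boldsymbol p\|^2)$. The entries of $\Phi(G)\boldsymbol p$ lie in $\mathcal R_{20t}$, so this number is nonnegative by Lemma 4.2(i). □

### 4.4 The system for a set of quadratic equations

**Lemma 4.5.** *Let $q_1,\dots,q_\ell$ be rational polynomials of degree at most two in $(\boldsymbol z,\boldsymbol o)\in\mathbb R^k\times\mathbb R^d$, where $d\ge0$. Let $\varrho$ be a positive integer and $N=4(20t+\varrho)$. There is a system whose variables include $o_1,\dots,o_d$ and the $u_{cs}$, such that the following hold with $z_c=U_c-N/4$.*

*(i) For each rational polynomial $q$ of degree at most two, there is a rational linear form $\hat q$ in the variables such that $\mathcal L(\hat q)=\mathcal L(q(\boldsymbol z,\boldsymbol o))$ for all $\mathcal L$ of level C.*

*(ii) Every $\mathcal L$ of level C satisfies $\mathcal L(q_j(\boldsymbol z,\boldsymbol o))=0$ $(1\le j\le\ell)$.*

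*(iii) Let $(\bar{\boldsymbol z},\bar{\boldsymbol o})\in[-\varrho,\varrho]^k\times\{0,1\}^d$ be a common zero of the $q_j$. Then some $\mathcal L$ of level $t$ satisfies $\mathcal L(u_{cs})=\frac14+\bar z_c/N$ for all $c,s$, and $\mathcal L(q(\boldsymbol z,\boldsymbol o))=q(\bar{\boldsymbol z},\bar{\boldsymbol o})$ for all $q$ of degree at most two.*

*Proof.* For two variables $x,x'$, possibly equal, a *product gadget* consists of four new variables and the sets

$$\{p_{00},p_{01},p_{10},p_{11}\},\qquad\{p_{00},p_{01},x\},\qquad\{p_{00},p_{10},x'\}.$$

Its equations give $x=p_{10}+p_{11}$ and $x'=p_{01}+p_{11}$. Hence $\mathcal L(xx')=\mathcal L(p_{11})$ at level C. We denote $p_{11}$ by $[x,x']$. To *linearize* a quadratic form means to replace each product $xx'$ by $[x,x']$.

Let $V_1$ consist of the $o_\nu$, the $u_{cs}$, and a variable $e$ with the set $\{e\}$. Add a product gadget for each ordered pair from $V_1$, and let $V_2$ be the set of the resulting variables $[x,x']$. Then add a product gadget for each ordered pair from $V_2$.

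Write $q(\boldsymbol z,\boldsymbol o)=Q(1,\boldsymbol o,\boldsymbol U)$ with a quadratic form $Q$. Let $\hat q$ be the linearization of $Q(e,\boldsymbol o,\boldsymbol U)$, expanded in the variables of $V_1$. This gives (i).

After scaling, each $Q_j$ has integer coefficients. Write $Q_j=Q_j^+-Q_j^-$, where $Q_j^\pm$ have nonnegative integer coefficients, and correspondingly $\hat q_j=\hat q_j^+-\hat q_j^-$. Let $h_A$ and $h_B$ be the linearizations of the following quadratic forms in $V_2$:

$$2t\,[e,e]^2+\sum_j\big((\hat q_j^+)^2+(\hat q_j^-)^2\big),\qquad 2t\,[e,e]^2+2\sum_j\hat q_j^+\hat q_j^-.$$

Their coefficients are nonnegative integers. So we can write $h_A=\sum_{a\in A}x_{i(a)}$ and $h_B=\sum_{b\in B}x_{i(b)}$, with disjoint index sets $A,B$ and with repeated variables allowed.

Complete the system with new variables $\bar x_a$ and $v_{ab}$ and the sets

$$\{x_{i(a)},\bar x_a\}\ \ (a\in A\cup B),\qquad\{\bar x_a\}\cup\{v_{ab}:b\in B\}\ \ (a\in A),\qquad\{\bar x_b\}\cup\{v_{ab}:a\in A\}\ \ (b\in B).$$

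By (E), $\mathcal L(h_A)=\sum_{a,b}\mathcal L(v_{ab})=\mathcal L(h_B)$. At level C we therefore have

$$0=\mathcal L(h_A-h_B)=\sum_j\mathcal L(\hat q_j^{\,2})\ge\sum_j\mathcal L(\hat q_j)^2.$$

Together with (i), this proves (ii).

For (iii), put $\theta_c=N/4+\bar z_c$, which lies in $[20t,N-20t]$. Substitute $e=1$ and $\boldsymbol o=\bar{\boldsymbol o}$, and regard the $u_{cs}$ as functions on the cube. In each gadget substitute

$$p_{11}=xx',\quad p_{10}=x(1-x'),\quad p_{01}=(1-x)x',\quad p_{00}=(1-x)(1-x'),$$

and put $\bar x_a=1-x_{i(a)}$. Every variable other than the $v_{ab}$ becomes a 0-1 valued function in $\mathcal R_4$. Every equation without the $v_{ab}$ holds identically.

Let $w_a$ be the function substituted for $x_{i(a)}$. Then the first two identities of (9) hold with

$$P_A=2t+\sum_j\big((Q_j^+)^2+(Q_j^-)^2\big),\qquad P_B=2t+2\sum_jQ_j^+Q_j^-,$$

where the forms are evaluated at $(1,\bar{\boldsymbol o},\boldsymbol U)$. The last condition of (9) holds because $Q_j^+=Q_j^-$ at $\boldsymbol U=\boldsymbol\theta$.

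The substitution maps polynomials of degree at most $j$ into $\mathcal P_j$. By Lemma 4.4, its composition with $\mathcal M$ is a functional of level $t$. The stated moments follow from the definition of $\mathcal E$ and Lemma 4.2(ii). □

## 5 The converse of the inclusions

### 5.1 Three operations on systems

**Lemma 5.1.** *For every system $\mathcal J$ there is a system $\mathcal J'$ of width at most three, containing the variables of $\mathcal J$, such that every linear map $\Lambda$ of those variables satisfies*

$$\Lambda F_{\rm Z}(\mathcal J')=\Lambda F_{\rm C}(\mathcal J),\qquad\Lambda F_\tau(\mathcal J')=\Lambda F_\tau(\mathcal J)\quad(\tau\succeq{\rm C}).$$

*Proof.* Replace each set $J=\{x_1,\dots,x_k\}$ with $k\ge4$ by the sets

$$\{p_{i-1},x_i,q_i\}\ (2\le i\le k-1),\qquad\{p_i,q_i\}\ (2\le i\le k-2),\qquad\{x_i,x_j,s_{ij}\}\ (i<j).$$

Here $p_1=x_1$, $q_{k-1}=x_k$, and the other $p_i,q_i,s_{ij}$ are new. The equations of the first family, minus those of the second, sum to $g_J$. The third family retains all conflicts. Thus a functional of $\mathcal J'$ restricts to a functional of $\mathcal J$ of the same level.

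Conversely, take a functional of $\mathcal J$ of level $\tau\succeq{\rm C}$, and substitute

$$p_i=\sum_{l\le i}x_l,\qquad q_i=\sum_{l>i}x_l,\qquad s_{ij}=\sum_{l\ne i,j}x_l.$$

Each new set corresponds to a partition of $J$, so (E), (C) and (Z) are preserved. The coefficients are nonnegative, so the sign condition of level D is preserved too. Finally, $F_{\rm Z}(\mathcal J')=F_{\rm C}(\mathcal J')$ by Theorem 3.1. □

**Lemma 5.2.** *Let $\mathcal K$ stop at level $\sigma$ and share no variable with $\mathcal J$. Let $\Lambda$ be a linear map of the variables of $\mathcal J$. Then $\Lambda F_\tau(\mathcal J\cup\mathcal K)$ equals $\Lambda F_\tau(\mathcal J)$ for $\tau\preceq\sigma$, and is empty otherwise.*

*Proof.* A functional of the union restricts to both systems. Conversely, given functionals $\mathcal L_0$ of $\mathcal J$ and $\mathcal L_1$ of $\mathcal K$ of level $\tau$, set $\mathcal L(fh)=\mathcal L_0(f)\mathcal L_1(h)$ for monomials $f,h$ in their respective variables. The moment matrix of $\mathcal L$ is a principal submatrix of the Kronecker product of the two moment matrices. The remaining conditions are inherited from the factors. □

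**Lemma 5.3.** *Let $\mathcal J_0,\mathcal J_1$ have width at most $k$, where $k\ge3$, and let $\Lambda_0,\Lambda_1$ be rational linear maps of their variables into $\mathbb R^d$. There are a system $\mathcal J$ of width at most $k$ and a rational linear map $\Lambda$ such that, at every level,*

$$\Lambda F_\tau(\mathcal J)=\operatorname{conv}\big(\Lambda_0F_\tau(\mathcal J_0)\cup\Lambda_1F_\tau(\mathcal J_1)\big).$$

*If $\Lambda_0$ and $\Lambda_1$ are coordinate projections, $\Lambda$ can be chosen to be one.*

*Proof.* Make the variables of the two systems disjoint, and start with a new set $\{s_0,s_1\}$. For each variable $x$ of $\mathcal J_b$ $(b=0,1)$, introduce variables $x^-,x^+$ and the sets $\{x,x^-,s_{1-b}\}$ and $\{x^+,x^-\}$. Their equations give $x^+=x+s_{1-b}$. For each $J\in\mathcal J_b$, include the set obtained from $J$ by replacing one member $x$ with $x^+$. Let $\Lambda=\Lambda_0+\Lambda_1$.

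A functional of $\mathcal J_b$ extends to $\mathcal J$ through the following substitution. Put $s_b=1$ and $s_{1-b}=0$. Put $(x^-,x^+)=(1-x,x)$ for the variables of $\mathcal J_b$, and $(x,x^-,x^+)=(0,0,1)$ for those of $\mathcal J_{1-b}$. The level is preserved. For level D, note that (E) equates $1-x$ with a sum of variables. Since $F_\tau(\mathcal J)$ is convex, this proves the inclusion $\supset$.

For the other inclusion, let $\mathcal L$ be a functional of $\mathcal J$ of level $\tau$ and order $t$. Fix $b$ and write $\bar s=s_{1-b}$. For a polynomial $f$ in the variables of $\mathcal J_b$, Lemma 3.1(ii) gives

$$\mathcal L(\bar sf)=f(\boldsymbol0)\mathcal L(\bar s)\qquad(\deg f\le2t-1). \tag{10}$$

Define $\mathcal L_b(f)=\mathcal L(f)-f(\boldsymbol0)\mathcal L(\bar s)$ for $\deg f\le2t$. For $J\in\mathcal J_b$, the polynomial $g_J+\bar s$ is a linear combination of the equations of $\mathcal J$. Thus (10) yields

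$$\mathcal L_b(f^2)=\mathcal L\big((f-f(\boldsymbol0)\bar s)^2\big)\ge0\quad(\deg f\le t),$$

$$\mathcal L_b(g_Jf)=\mathcal L\big((g_J+\bar s)f\big)=0\quad(\deg f\le2t-1).$$

The forms $\mathcal L_b$ and $\mathcal L$ agree on polynomials without constant term. So $\mathcal L_b$ inherits (Z) and, at level D, the sign condition. At levels C and D it also inherits (C), because $\mathcal L(xx')=\mathcal L(x^+x')$ by (10).

The numbers $\lambda_b=\mathcal L_b(1)=\mathcal L(s_b)$ are nonnegative and sum to 1. If $\lambda_b>0$, then $\mathcal L_b/\lambda_b$ is a functional of $\mathcal J_b$ of level $\tau$. If $\lambda_b=0$, then $\sum_{x\in J}\mathcal L(x)=0$ for each $J\in\mathcal J_b$, so $\mathcal L$ vanishes on the variables of $\mathcal J_b$. Hence $\Lambda\mathcal L(\boldsymbol x)$ is a convex combination of the required kind.

Finally, suppose that $\Lambda_b$ selects $o^b_1,\dots,o^b_d$. Add new variables $o_\nu,o'_\nu$ and the sets $\{o^0_\nu,o^1_\nu,o'_\nu\}$ and $\{o_\nu,o'_\nu\}$. They force $o_\nu=o_\nu^0+o_\nu^1$. The substitution above extends by $(o_\nu,o'_\nu)=(o^b_\nu,1-o^b_\nu)$. So both inclusions hold for the projection onto $o_1,\dots,o_d$. □

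### 5.2 One shadow and one stopping level

**Lemma 5.4.** *Let $S\subset\mathbb R^d$ be a rational shadow.*

*(i) For each $t\ge2$, there are a system of width at most three and a rational linear map $\Lambda$ with $\Lambda F_\tau=S$ for all $\tau\preceq t$.*

*(ii) If $S\subset[0,1]^d$, there are a system of width at most three and a coordinate projection $\Lambda$ with $\Lambda F_\tau=S$ for all $\tau\preceq{\rm D}$.*

*Proof.* By Lemma 5.1, we may ignore the width and level Z. Represent $S$ as in (4), and choose an integer $\varrho\ge1$ with $X_{ii}\le\varrho^2$ on $\mathcal X$. Every $\boldsymbol X\in\mathcal X$ equals $\boldsymbol W\boldsymbol W^T$ for a square matrix $\boldsymbol W$ with entries in $[-\varrho,\varrho]$.

(i) Apply Lemma 4.5 to the equations $\boldsymbol A_j\bullet\boldsymbol W\boldsymbol W^T=b_j$, with the entries of $\boldsymbol W$ as $\boldsymbol z$ and with no variables $\boldsymbol o$. Let the components of $\Lambda$ be the linear forms that Lemma 4.5(i) associates with $\boldsymbol B_\nu\bullet\boldsymbol W\boldsymbol W^T$.

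If $\mathcal L$ has level C, then $\boldsymbol X=\mathcal L(\boldsymbol W\boldsymbol W^T)$ is positive semidefinite, because $\boldsymbol\xi^T\boldsymbol X\boldsymbol\xi=\mathcal L(\|\boldsymbol W^T\boldsymbol\xi\|^2)$. By Lemma 4.5(ii), $\boldsymbol X\in\mathcal X$. Hence $\Lambda F_{\rm C}\subset S$. Lemma 4.5(iii) gives $S\subset\Lambda F_t$.

(ii) Apply Lemma 4.5 with $t=2$ to the equations

$$\boldsymbol A_j\bullet\boldsymbol W\boldsymbol W^T=b_j,\qquad o_\nu-\boldsymbol B_\nu\bullet\boldsymbol W\boldsymbol W^T=\eta_\nu\quad(1\le\nu\le d),$$

where $\boldsymbol z=(\boldsymbol W,\boldsymbol\eta)$. For every variable $u$ in the group of some $\eta_\nu$, add a separate copy of $\mathcal K_{\rm D}$ and identify one of its variables with $u$. Let $\Lambda$ select $\boldsymbol o$.

At level C, Lemma 3.3 forces $\mathcal L(u)=1/4$ for all these variables. Hence $\mathcal L(\boldsymbol\eta)=\boldsymbol0$, and $\mathcal L(\boldsymbol o)\in S$ as in (i).

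Conversely, let $\boldsymbol s\in S$ arise from $\bar{\boldsymbol W}\bar{\boldsymbol W}^T\in\mathcal X$. For each $\bar{\boldsymbol o}\in\{0,1\}^d$, Lemma 4.5(iii) gives a functional for the zero $(\bar{\boldsymbol W},\bar{\boldsymbol o}-\boldsymbol s,\bar{\boldsymbol o})$. Average these functionals over a distribution of $\bar{\boldsymbol o}$ with mean $\boldsymbol s$. The result restricts to a level D functional of the system without the copies. It has $\mathcal L(\boldsymbol o)=\boldsymbol s$, and $\mathcal L(u)=1/4$ for each identified variable $u$.

We extend it to the copies one at a time. Represent the current functional and a level D functional of the copy by Gram vectors, so that affine polynomials $f,h$ become vectors with inner product $\mathcal L(fh)$. In both spaces, $u$ and $1-u$ are orthogonal, with squared lengths $1/4$ and $3/4$. Identify the two planes that they span, and make the orthogonal complements of these planes mutually orthogonal.

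The resulting Gram matrix defines a functional that extends both. It satisfies (C), and it satisfies (E) because each $g_J$ is the zero vector. For $x$ in one system and $x'$ in the other,

$$\mathcal L(xx')=4\,\mathcal L(xu)\mathcal L(x'u)+\tfrac43\,\mathcal L(x(1-u))\,\mathcal L(x'(1-u)).$$

This is nonnegative, since (E) equates $1-u$ with a sum of variables in each system. So the extension has level D, and $S\subset\Lambda F_{\rm D}$. □

**Lemma 5.5.** *For every level $\sigma\succeq{\rm C}$, some system of width at most three stops at $\sigma$.*

*Proof.* For C and D, apply Lemma 5.1 to the systems of Lemma 3.3.

Let $\sigma=t\ge2$, and apply Lemma 5.4(i) to $S=\{\sqrt2\}$. The resulting system has $F_t\ne\emptyset$. It has no solution, since a solution would have a rational image in $S$. Add a maximal family of singleton sets $\{x\}$ of its variables for which $F_t$ remains nonempty.

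Suppose that the enlarged system has a functional $\mathcal L$ of level $t+1$. There is no solution, so $0<\mathcal L(x)<1$ for some variable $x$. In particular, $\{x\}$ is not one of the sets. Consider the usual conditioning

$$\mathcal L'(f)=\mathcal L(xf)/\mathcal L(x)\qquad(\deg f\le2t). \tag{11}$$

It is nonnegative on squares, because $\mathcal L(xf^2)=\mathcal L((xf)^2)$. It inherits (E) and (Z), and (Z) for $\mathcal L$ gives (E) for the set $\{x\}$. This contradicts maximality. □

### 5.3 Characterization of the projections

**Theorem 5.1.** *Let $S_{\rm Z},S_{\rm C},S_{\rm D},S_\infty\subset\mathbb R^d$. The following are equivalent.*

*(i) There are a system and a coordinate projection $\Lambda$ with $\Lambda F_\tau=S_\tau$ for $\tau={\rm Z},{\rm C},{\rm D},\infty$.*

*(ii) $[0,1]^d\supset S_{\rm Z}\supset S_{\rm C}\supset S_{\rm D}\supset S_\infty$, the sets $S_{\rm Z},S_{\rm C},S_{\rm D}$ are rational shadows, and $S_\infty$ is the convex hull of a subset of $\{0,1\}^d$.*

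*When these hold, the system can be chosen with width at most four. It can be chosen with width at most three if and only if $S_{\rm Z}=S_{\rm C}$.*

*Proof.* Theorem 3.1 and Lemma 3.2 show that (i) implies (ii), and that width at most three forces $S_{\rm Z}=S_{\rm C}$.

Assume (ii). For each $\sigma\in\{{\rm Z},{\rm C},{\rm D}\}$, take the system of Lemma 5.4(ii) for $S_\sigma$. Add to it, on new variables, a system that stops at $\sigma$. We use $\mathcal K_{\rm Z}$ if $\sigma={\rm Z}$, and Lemma 5.5 otherwise. By Lemma 5.2, the projection of this system is $S_\sigma$ at the levels $\tau\preceq\sigma$, and is empty at all higher levels.

For each vertex $\boldsymbol a$ of $S_\infty$, take the system with the set $\{e\}$, the sets $\{o_\nu\}$ for $a_\nu=1$, and the sets $\{o_\nu,e\}$ for $a_\nu=0$. Its projection onto $\boldsymbol o$ is $\{\boldsymbol a\}$ at every level.

Join all these systems by repeated use of Lemma 5.3. At level $\tau$, the projection of the result is

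$$\operatorname{conv}\Big(S_\infty\cup\bigcup_{\sigma\succeq\tau}S_\sigma\Big), \tag{12}$$

where $\sigma$ runs over the levels used above. The sets are convex and nested. So (12) equals $S_\tau$ for $\tau\preceq{\rm D}$, and equals $S_\infty$ for $\tau\succeq2$. By Lemma 3.2(ii), $\Lambda F_\infty=S_\infty$.

Sets of size four arise only from $\mathcal K_{\rm Z}$. If $S_{\rm Z}=S_{\rm C}$, the system for $\sigma={\rm Z}$ can be omitted without changing (12). □

**Theorem 5.2.** *Let a set $S_\tau\subset\mathbb R^d$ be given for every level $\tau$ and for $\tau=\infty$. The following are equivalent.*

*(i) There are a system and a rational linear map $\Lambda$ with $\Lambda F_\tau=S_\tau$ for all $\tau$.*

*(ii) $S_{\rm Z}\supset S_{\rm C}\supset S_{\rm D}\supset S_2\supset S_3\supset\cdots$ are rational shadows, $S_\infty$ is a rational polytope, and $S_t=S_\infty$ for all sufficiently large $t$.*

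*When these hold, the system can be chosen with width at most four. It can be chosen with width at most three if and only if $S_{\rm Z}=S_{\rm C}$.*

*Proof.* Necessity again follows from Theorem 3.1 and Lemma 3.2.

Assume (ii), and choose $T\ge2$ with $S_t=S_\infty$ for $t>T$. For each level $\sigma\preceq T$, take the system of Lemma 5.4(i) for $S_\sigma$ with $t=T$, and add a system that stops at $\sigma$, as before. For each vertex $\boldsymbol a$ of $S_\infty$, take the single set $\{e\}$ with the map $e\mapsto e\boldsymbol a$.

Join these finitely many systems by Lemma 5.3. The image at level $\tau$ is (12), now with $\sigma\preceq T$, and this set is $S_\tau$. The assertions on $F_\infty$ and on the width follow as in Theorem 5.1. □

**Remark 5.1.** Coordinate projections do not suffice in Theorem 5.2, even for chains in $[0,1]^d$ that end in a 0-1 polytope. If a functional of level 3 has $\mathcal L(x)=1/2$, then (11) gives a functional of level 2 with $\mathcal L'(x)=1$. So no coordinate projection has $S_2=S_3=\{1/2\}$.

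## 6 Applications

### 6.1 The possible lower bounds

Let $\zeta_\tau$ be the minimum of $\mathcal L(f_0)$ over the functionals of level $\tau$. It is the lower bound for (1) given by that relaxation.

**Corollary 6.1.** *A sequence of real numbers equals $\zeta_{\rm Z},\zeta_{\rm C},\zeta_{\rm D},\zeta_2,\zeta_3,\dots$ for some feasible problem (1) with rational $f_0$ if and only if it is nondecreasing, its terms are algebraic, and it is eventually equal to a rational constant. Every such sequence occurs with a linear objective and width at most four. Width at most three is possible if and only if the first two terms are equal.*

*Proof.* Each bound is definable over $\mathbb Q$ in the ordered field of real numbers, so it is algebraic by the Tarski–Seidenberg theorem. The other necessary conditions follow from Theorem 3.1 and Lemma 3.2(ii).

Conversely, let $\zeta^*$ be the eventual value of the sequence. By Lemma 2.1, Theorem 5.2 applies to the intervals $S_\tau=[\zeta_\tau,\zeta^*]$ and $S_\infty=\{\zeta^*\}$. Take $f_0=\Lambda$. □

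### 6.2 The quadratic assignment problem

The *assignment system* has the entries of an $r\times r$ matrix as variables, and its rows and columns as sets. By [9, Section 6.2.1], its levels Z, C and D are the relaxations ${\rm QAP}_{{\rm R}_0}$, ${\rm QAP}_{{\rm R}_2}$ and ${\rm QAP}_{{\rm R}_3}$ of Rendl and Sotirov [16]. Below we allow a general quadratic objective, which need not have the Kronecker product form used in [9].

**Corollary 6.2.** *Let $(S_\tau)$ satisfy condition (ii) of Theorem 5.1 or of Theorem 5.2, with $S_\infty\ne\emptyset$. There are an assignment system and a convex quadratic objective with integer coefficients for which all the relaxations have optimal value zero, and their sets of optimal solutions have the images $S_\tau$ under one map $\Lambda$. This map is a coordinate projection in the first case and a rational linear map in the second.*

*Proof.* Let $\mathcal J$ realize the chain, and put $r=\sum_{J\in\mathcal J}|J|$. Reserve one diagonal block of size $|J|$ for each $J$. Label its entries by the variables of $J$, in the pattern of a Latin square. Consider the following linear forms $h$: the entries outside the blocks, and the differences of equally labelled entries. Let $f_0$ be the sum of their squares. Then $\mathcal L(f_0)\ge0$ at every level.

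Substitute for each entry its label, or zero if it has none. This turns a functional of $\mathcal J$ into a functional of the assignment system of the same level, with $\mathcal L(f_0)=0$. Since $\mathcal J$ has a solution, every optimal value is zero.

Conversely, let $\mathcal L$ be an optimal functional of order $t$. Then $\mathcal L(h^2)=0$ for each $h$. For $\deg g\le t-1$ and any variable $x$, (Z) gives

$$\mathcal L(g^2)=\mathcal L((xg)^2)+\mathcal L\big(((1-x)g)^2\big).$$

By induction, $\mathcal L((h\mu)^2)=0$ for all monomials $\mu$ of degree at most $t-1$. By (3), $\mathcal L(hf)=0$ whenever $\deg f\le2t-1$. Under $\mathcal L$ we may therefore identify equally labelled entries and delete the unlabelled ones.

Hence the restriction of $\mathcal L$ to one entry for each label is a functional of $\mathcal J$ of the same level. Let $\Lambda$ act on these entries. The case $\tau=\infty$ follows from Lemma 3.2(ii). □

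## 7 Concluding remarks

We have determined which convex sets can appear together as projections of the SDP, DNN and CPP relaxations of Condition (G). Apart from the type of each individual set, the inclusions of [9] are the only restriction once sets of size four are allowed. At width three there is exactly one more restriction, the equality of the two SDP relaxations. For rational linear images, the Lasserre hierarchy adds only its inclusions and its finite convergence.

The characterization concerns projections and does not describe the full matrix regions. The systems that we construct have many auxiliary variables, and we have not tried to minimize their number. We do not know whether Corollary 6.2 remains true when the objective is required to have Kronecker product form.
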